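\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{A Deterministic Truthful $(1-\epsilon)$-Optimal Cloud Auction with a Sharp Small-Bid Threshold for a Fixed Number of Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud that assembles virtual machines on demand must allocate and price $m$ resources among users who submit $N$ bids, at most one of which is accepted per user. Zhang, Wu, Li and Lau gave an auction that, in expectation, is truthful, is $(1-\epsilon)$-optimal and allocates in time $O(N^{8m+1}/\epsilon^{2m})$ for fixed $m$. It assumes that no bid needs more than about an $\epsilon/(2m)$ fraction of any resource. We give a deterministic truthful auction that is $(1-\epsilon)$-optimal when this fraction is as large as $\epsilon/(2+\ln m)$. For fixed $m$, it computes the allocation and all payments with $O(N\log^2N/\epsilon^{2m})$ arithmetic operations.

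We also show that the new assumption is sharp. Let $\gamma_m=(1-o(1))\ln m$ be the integrality gap of weighted set cover on $m$ elements. Our auction can be tuned to accept the fraction $\epsilon/\kappa$ for any constant $\kappa>\gamma_m$. Unless $\mathrm{P}=\mathrm{NP}$, no maximal-in-range mechanism running in time polynomial in the input and $1/\epsilon$ works for any $\kappa<\gamma_m$. No algorithm with such a running time, truthful or not, works for any $\kappa<\gamma_m-2$. Our running time is exponential in $m$, and under our assumption a polynomial dependence on $m$ would also imply $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A cloud provider can build a virtual machine (VM) with almost any mix of processors, memory and storage, in any of its data centers. A fixed price list cannot follow the demand for all these products, so it is natural to sell them by auction. Each user names several bundles of VMs with a price for each, and receives at most one of them. The provider wants high social welfare, honest bids and a fast computation.

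These goals conflict. With $K$ resource types in $D$ data centers there are $m=KD$ capacity constraints. The VCG auction needs an exactly optimal allocation, whereas already two constraints rule out a fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$ \cite{MC}. In a cloud, however, one bid typically uses little of each resource. Let $\delta$ be the largest fraction of a capacity that any bid requests. Zhang, Wu, Li and Lau \cite[Theorem 7]{ZWLL} used smoothed analysis to build an auction that is truthful, $(1-\epsilon)$-optimal and polynomial-time for fixed $m$, all in expectation, provided that
\begin{equation}\label{eq:old}
\delta\le \frac{\epsilon}{2m(1+2\epsilon)}.
\end{equation}

This paper asks how small the bids really have to be. We show that
\begin{equation}\label{eq:new}
\delta\le\frac{\epsilon}{2+\ln\Delta}
\end{equation}
suffices, where $\Delta\le m$ bounds the number of resources in a single bid. Condition \eqref{eq:new} is weaker than \eqref{eq:old} for all $m$ and $\epsilon$. If each bid stays within one data center, it does not involve $D$ at all. Our auction uses no randomness, and it is built in three steps.

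\emph{First}, we place the users at the leaves of a binary tree, and describe the resources of every subtree by a floating-point vector with few significant digits. This defines a range of allocations that is independent of the bids. The range accommodates every allocation that leaves a little slack in each resource. For fixed $m$ and slack, we optimize over it exactly in nearly linear time.

\emph{Next}, we bound the welfare lost by creating the slack. The slack can be much smaller than one bid, so removing a single winner may create enough of it in many resources at once. Choosing whom to remove is therefore a set cover problem. It has a fractional solution that costs about a $\delta$ fraction of the welfare, and this gives the logarithm in \eqref{eq:new}.

\emph{Finally}, we charge VCG payments over the range. One more pass through the tree yields all of them.

The results are as follows. Here $\gamma_m=\ln m-O(\ln\ln m)$ is the integrality gap of weighted set cover on $m$ elements.

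(i) The auction is deterministic and truthful on all inputs, and $(1-\epsilon)$-optimal under \eqref{eq:new}. It uses $O(mN\log^2N\,(2000m^3/\epsilon)^{2m})$ arithmetic operations for $N$ bids (Theorem~\ref{thm:main}). For fixed $m$, the allocation rule of \cite{ZWLL} has an expected time bound of $O(N^{8m+1}/\epsilon^{2m})$.

(ii) For fixed $m$ and any constant $\kappa>\gamma_m$, a finer version of the auction is $(1-\epsilon)$-optimal when $\delta\le\epsilon/\kappa$. Unless $\mathrm{P}=\mathrm{NP}$, the constant $\gamma_m$ is exactly optimal among fully polynomial maximal-in-range mechanisms. It is within an additive $2$ of optimal among all fully polynomial algorithms (Theorem~\ref{thm:lower}).

(iii) Unless $\mathrm{P}=\mathrm{NP}$, no algorithm is $(1-\epsilon)$-optimal under \eqref{eq:new} in time polynomial in the input, $1/\epsilon$ and $m$ together (Theorem~\ref{thm:growing}).

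Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:model} gives the model and the hardness results, and Sec.~\ref{sec:design} develops the auction. Sec.~\ref{sec:eval} compares the guarantees, and Sec.~\ref{sec:end} lists open questions.

\section{Related Work}\label{sec:related}

Small bids, or equivalently large supplies, are a standard route to near-optimal truthful auctions. Archer \emph{et al.}~\cite{APTT} and Lavi and Swamy \cite{LS} round the linear relaxation and obtain randomized mechanisms. The latter is truthful in expectation for users with several bids, and is $(1-\epsilon)$-optimal when $\delta$ is of order $\epsilon^2/\log m$. It is polynomial in $m$, so the hardness in Theorem~\ref{thm:growing} and the integrality gap in Appendix~\ref{app:growing} separate that approach from \eqref{eq:new}. For single-minded users and logarithmic supply, Briest \emph{et al.}~\cite{BKV} and Azar \emph{et al.}~\cite{AGG} give deterministic mechanisms with ratios approaching $e$ and $e/(e-1)$. The auction of Zhang \emph{et al.}~\cite{ZWLL} extends the perturbation method of Dughmi and Roughgarden \cite{DR}.

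Combining VCG payments with exact optimization over a fixed range is the approach studied by Nisan and Ronen \cite{NR}. Dobzinski and Nisan \cite{DN} used it to get a truthful polynomial-time approximation scheme (PTAS) for one resource, and showed that it cannot give a fully polynomial scheme. The mechanisms closest to ours are those of Krysta, Telelis and Ventre \cite{KTV}, for fixed $m$. One is a truthful PTAS; see also Mashayekhy \emph{et al.}~\cite{MNG} for cloud auctions. Its exponent of $N$ grows with $1/\epsilon$, which for unrestricted bids is necessary unless $\mathrm{W}[1]=\mathrm{FPT}$ \cite{KS}. The other is fully polynomial but exceeds the capacities by a factor $1+\eta$. It rounds demands to a uniform grid with about $(W/\eta)^m$ points, where $W$ is the number of users. We take from \cite{KTV} the idea of defining the range by rounding. Their mechanism, run on reduced capacities, could be combined with our Theorem~\ref{thm:slack}. Our tree removes its factor $W^m$, at the cost of doubling the exponent of $1/\eta$.

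Several of our tools come from work without incentives. Merging rounded tables along a tree is familiar in knapsack algorithms, for example that of Chan \cite{Chan}. Brinkop \emph{et al.}~\cite{BCCJZ} give approximation schemes for integer programs with few constraints that may be slightly violated. Doron-Arad \emph{et al.}~\cite{DKM} discard items so that a solution survives rounding, keeping an $\Omega(1/\sqrt m)$ fraction of its value. Bringmann \emph{et al.}~\cite{BKW} speed up the PTAS through a slack-generating lemma based on a linear program. Our slack argument uses random sampling followed by repair, as in Alon's bound for transversals \cite{Alon}, together with the set cover bounds of Lov\'asz \cite{Lov} and Chv\'atal \cite{Chv}. The repair step is the greedy dropping of \cite[Lemma 3]{ZWLL}, where it is paid for once per resource. Our hardness proofs use the classical encoding of an equation by two knapsack constraints \cite{MC} and the hardness of discrepancy \cite{CNN}. Sharing dynamic programming tables among VCG payments appears in Kothari \emph{et al.}~\cite{KPS}.

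\section{System Model}\label{sec:model}

\subsection{Cloud Resource Auction}

We use the model of \cite{ZWLL}, and write $[X]=\{1,\dots,X\}$. A \emph{resource} $j\in[m]$ is a pair of a resource type and a data center. There are $W\ge2$ users. User $w$ submits a nonempty set $\mathcal B_w$ of bids, and there are $N\ge W$ bids in total. Bid $i$ has a price $b_i\ge0$ and a demand $a_i\in[0,1]^m$, where $a_{ij}$ is the fraction of resource $j$ that its VMs consume. All data are rational. We put $\delta=\max_{i,j}a_{ij}$, and let $\Delta\in[m]$ bound the number of nonzero entries of each $a_i$. Vectors are compared coordinatewise, and $\one$ is the all-ones vector.

The declared value of user $w$ for a resource vector $z\ge0$ is
\[
b_w(z)=\max\{b_i: i\in\mathcal B_w,\ a_i\le z\},
\]
with $\max\emptyset=0$. Her true value $v_w(z)$ is defined in the same way from her true list of bids. Her utility is her true value for what she receives, minus her payment. She may misreport demands as well as prices. Table~\ref{tab:notation} collects the notation.

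\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{|r|l|}
\hline
$W,N,m$ & numbers of users, bids and resources\\ \hline
$b_i,\ a_i$ & price and normalized demand of bid $i$\\ \hline
$\delta$ & largest entry of a demand\\ \hline
$\Delta$ & bound on the number of resources in a bid\\ \hline
$\OPT_\eta$ & optimal welfare with capacities $1-\eta$\\ \hline
$\gamma_m$ & integrality gap of set cover on $m$ elements\\ \hline
$\R_\eta$ & range of the auction\\ \hline
$z_w,\ p_w$ & quota and payment of user $w$\\ \hline
\end{tabular}
\end{table}

\subsection{Goals of Mechanism Design}

For a set $S$ of bids, let $b(S)=\sum_{i\in S}b_i$ and $a_j(S)=\sum_{i\in S}a_{ij}$. The welfare maximization problem is
\begin{equation}\label{eq:ilp}
\begin{aligned}
\text{maximize}\quad & b(S)\\
\text{subject to}\quad & a_j(S)\le1 &&\forall j\in[m],\\
& |S\cap\mathcal B_w|\le1 &&\forall w\in[W].
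\end{aligned}
\end{equation}
Its optimum is $\OPT$. We write $\OPT_\eta$ for the optimum when the capacity constraints are tightened to $a_j(S)\le1-\eta$.

A deterministic mechanism is \emph{truthful} if reporting her true list maximizes each user's utility, whatever the others report. It is \emph{individually rational} if that utility is nonnegative. An allocation rule is \emph{maximal in range} (MIR) if it returns quotas $(z_w)_{w\in[W]}$ that maximize $\sum_wb_w(z_w)$ over a set $\R$ that does not depend on the prices. Every tuple in $\R$ must satisfy $z_w\ge0$ and $\sum_wz_w\le\one$. Each user then wins her best bid that fits in her quota, if there is one. Our lower bound allows $\R$ to depend on $\epsilon$ and on the demands. Our own range does not depend on the demands.

To measure the strength of a small-bid assumption, fix $m$ and a constant $\kappa>0$. A \emph{$\kappa$-scheme} receives a rational $\epsilon\in(0,1)$ and an instance with $m$ resources and $\delta\le\epsilon/\kappa$. It returns a feasible solution of value at least $(1-\epsilon)\OPT$, in time polynomial in the input length and $1/\epsilon$. For a \emph{randomized} $\kappa$-scheme, the value and time bounds need only hold in expectation. We want a truthful $\kappa$-scheme with $\kappa$ as small as possible.

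The answer is expressed through weighted set cover. An instance is a finite family of subsets $A$ of a ground set, with repetitions allowed and with costs $\omega_A\ge0$. A \emph{fractional cover} is a vector $x\ge0$ with $\sum_{A\ni e}x_A\ge1$ for every element $e$. Let $\gamma_m$ be the least number such that, for every instance with at most $m$ elements and every fractional cover $x$, some subfamily covers all elements at cost at most $\gamma_m\sum_A\omega_Ax_A$.

\begin{lemma}\label{lem:gamma}
We have $\gamma_1=\gamma_2=1$ and $\gamma_m\le1+\ln m$. For $m\ge2$, $\gamma_m\le\gamma_{\lfloor m/2\rfloor}+2$. For all large $m$, $\gamma_m\ge\ln m-3\ln\lceil\ln m\rceil-2$.
\end{lemma}

These estimates follow from standard arguments \cite{Lov,Chv,Alon}, which we include in Appendix~\ref{app:gamma}. The next two theorems limit what any design can achieve.

\begin{theorem}\label{thm:lower}
Fix $m$ and $\kappa>0$.

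(a) If $m\ge2$ and $\kappa<\gamma_{\lfloor m/2\rfloor}$, in particular if $\kappa<\gamma_m-2$, there is no $\kappa$-scheme unless $\mathrm P=\mathrm{NP}$, and no randomized one unless $\mathrm{RP}=\mathrm{NP}$. This holds with at most two bids per user.

(b) If $\kappa<\gamma_m$, there is no MIR $\kappa$-scheme unless $\mathrm P=\mathrm{NP}$. This holds with one bid per user.
\end{theorem}

\begin{theorem}\label{thm:growing}
There is an absolute constant $c_0>0$ with the following property. Let $m$ be part of the input. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm running in time polynomial in the input length and $1/\epsilon$ is $(1-\epsilon)$-optimal on all instances with $\delta\le\epsilon/\max\{c_0\sqrt m,\ 2+\ln m\}$.
\end{theorem}

See Appendices~\ref{app:lower} and~\ref{app:growing} for the proofs.

\section{Auction Design}\label{sec:design}

The auction has one rational parameter $\eta\in(0,1)$, chosen before the bids are seen. Sec.~\ref{sec:exact} constructs a range whose best allocation has value at least $\OPT_\eta$. Sec.~\ref{sec:slack} compares $\OPT_\eta$ with $\OPT$. Sec.~\ref{sec:pay} adds the payments and sets $\eta$.

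\subsection{An Exact Algorithm over a Tree of Quotas}\label{sec:exact}

Let $h=\lceil\log_2W\rceil$. Place the users, in a fixed order, at the leaves of a complete binary tree of height $h$. Fill the remaining leaves with dummy users whose values are zero. Leaves have height $0$. The precision at height $\ell$ is
\[
Q_\ell=Q\cdot2^{\lfloor\ell/(4m)\rfloor},\qquad\text{where } Q=\lceil24m^2/\eta\rceil .
\]
This grows fast enough to make the rounding errors summable:
\begin{equation}\label{eq:sum}
3m\sum_{\ell\ge0}\frac1{Q_\ell}=3m\cdot\frac{8m}{Q}\le\eta .
\end{equation}
It also grows slowly enough that the lowest levels dominate the running time.

A \emph{scale} is one of the numbers $1,\frac12,\dots,2^{-h}$. The grid at height $\ell$ is
\[
G_\ell=\{\sigma q/Q_\ell:\ \sigma\text{ a scale},\ q\in\{0,\dots,Q_\ell\}^m\}.
\]
For $y\in[0,1]^m$, let $\sigma(y)$ be the smallest scale that is at least $\|y\|_\infty$. Let $r_\ell(y)$ be obtained by rounding each coordinate of $y$ up to a multiple of $\sigma(y)/Q_\ell$. Then $r_\ell(y)\in G_\ell\subseteq[0,1]^m$. Since $\sigma(y)\le2\|y\|_\infty+2^{-h}$,
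\begin{equation}\label{eq:round}
y\le r_\ell(y)\le y+\frac{2\|y\|_1+2^{-h}}{Q_\ell}\,\one .
\end{equation}

\noindent\textbf{Definition} (The range $\R_\eta$). Label each leaf $w$ with a quota $z_w\in G_0$, and work upwards. At a node $u$ of height $\ell\ge1$ with children $u',u''$, require $z_{u'}+z_{u''}\le\one$ and assign the label $z_u=r_\ell(z_{u'}+z_{u''})$. The range $\R_\eta$ consists of the tuples of quotas for which every requirement holds.

\smallskip
The range depends only on $W$, $m$ and $\eta$.

\begin{lemma}\label{lem:range}
Every tuple in $\R_\eta$ satisfies $\sum_wz_w\le\one$. Conversely, if $y_w\ge0$ and $\sum_wy_w\le(1-\eta)\one$, then some tuple in $\R_\eta$ has $z_w\ge y_w$ for all $w$.
\end{lemma}

The proof is in Appendix~\ref{app:range}.

A subtree affects the rest of the tree only through the label of its root. Alg.~\ref{alg:dp} uses this to compute two tables for each node $u$. The entry $F_u(z)$ is the largest declared welfare of the users below $u$, over all choices of their quotas that meet the requirements in the subtree and give $u$ the label $z$. The entry $\bar F_u(z)$ is the largest declared welfare of the other users, over all choices of their quotas that meet the remaining requirements when $u$ has label $z$. An entry is $-\infty$ if there is no such choice. We need $\bar F$ only for the payments.

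\begin{algorithm}[t]
\caption{Exact Optimization over $\R_\eta$}\label{alg:dp}
Set all entries of all tables to $-\infty$\;
Set $F_w(z)=b_w(z)$ for all leaves $w$ and $z\in G_0$\;
\For{$\ell=1,\dots,h$ and each node $u$ of height $\ell$}{
 \For{$z',z''\in G_{\ell-1}$ with $z'+z''\le\one$}{
  $z\gets r_\ell(z'+z'')$\;
  $F_u(z)\gets\max\{F_u(z),F_{u'}(z')+F_{u''}(z'')\}$\;
 }
}
Trace back a largest entry of $F_{\rm root}$ to get quotas $z^*_w$\;
Set $\bar F_{\rm root}(z)=0$ for all $z\in G_h$\;
\For{$\ell=h,\dots,1$ and each node $u$ of height $\ell$}{
 \For{$z',z''\in G_{\ell-1}$ with $z'+z''\le\one$}{
  $f\gets\bar F_u(r_\ell(z'+z''))$\;
  $\bar F_{u'}(z')\gets\max\{\bar F_{u'}(z'),f+F_{u''}(z'')\}$\;
  $\bar F_{u''}(z'')\gets\max\{\bar F_{u''}(z''),f+F_{u'}(z')\}$\;
 }
}
\Return $z^*_w$ and $H_w=\max_z\bar F_w(z)$ for all $w$\;
\end{algorithm}

\begin{theorem}\label{thm:dp}
For arbitrary bids, Alg.~\ref{alg:dp} returns a tuple $z^*$ that maximizes $\sum_wb_w(z_w)$ over $\R_\eta$. Its value is at least $\OPT_\eta$. The algorithm also returns
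\begin{equation}\label{eq:H}
H_w=\max_{z\in\R_\eta}\sum_{w'\ne w}b_{w'}(z_{w'})\qquad\forall w\in[W].
\end{equation}
It uses $O(mN\log^2N\,(50m^2/\eta)^{2m})$ arithmetic operations on numbers of polynomial length.
\end{theorem}

The proof is in Appendix~\ref{app:dp}.

\subsection{The $(1-\epsilon)$-Approximation Guarantee}\label{sec:slack}

We now remove winners from a feasible solution until every resource has slack $\eta$. The random choices below occur only in the analysis.

Let $S$ be feasible for \eqref{eq:ilp}, and let $\mu\in(0,1]$ bound all entries $a_{ij}$ with $i\in S$. Suppose that $\eta=\rho\mu$ with $\rho\in(0,1)$. Call a resource $j$ \emph{crowded} if $a_j(S)>1-\eta$. A set $T\subseteq S$ \emph{relieves} $j$ if $a_j(T)\ge\eta$. If $T$ relieves every crowded resource, then $S\setminus T$ fits in the capacities $1-\eta$, so
\begin{equation}\label{eq:drop}
\OPT_\eta\ge b(S)-b(T).
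\end{equation}

\begin{lemma}\label{lem:sample}
Let $0\le\lambda\le1/\mu$. Let $T$ contain each bid of $S$ independently with probability $\lambda\mu$. For every crowded $j$,
\[
\Pr[T\text{ does not relieve }j]\le\exp\bigl(\sqrt\rho-\lambda(1-2\rho)\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:repair}
Let $\eta\le\frac12$, let $j$ be crowded, and put $S_j=\{i\in S:a_{ij}>0\}$. Some $T_j\subseteq S_j$ relieves $j$ and satisfies $b(T_j)\le\frac{\mu+\eta}{1-\eta}\,b(S_j)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:sample}. Applying Lemma~\ref{lem:repair} to every resource gives a loss that is linear in $\Delta$. After a random removal, few resources still need it.

\begin{theorem}\label{thm:slack}
Let $S$ be feasible for \eqref{eq:ilp}, and let $\mu\in(0,1]$ satisfy $a_{ij}\le\mu$ for all $i\in S$ and $j\in[m]$.

(a) If $(2+\ln\Delta)\mu\le1$ and $\eta\le\mu/(10(2+\ln\Delta))$, then
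\[
\OPT_\eta\ge\bigl(1-(2+\ln\Delta)\mu\bigr)\,b(S).
\]

(b) If $0<\theta<\frac13$ and $\eta\le\theta^4\mu$, then
\[
\OPT_\eta\ge\Bigl(1-\frac{\gamma_m\,\mu}{1-3\theta}\Bigr)\,b(S).
\]
\end{theorem}

\begin{proof}
Since $\OPT_\eta$ is nonincreasing in $\eta$, in each part we may take $\eta$ equal to its upper bound.

(a) Here $\eta\le\rho=1/(10(2+\ln\Delta))\le1/20$. Draw $T$ as in Lemma~\ref{lem:sample} with $\lambda=\ln\Delta$. Since $\sqrt\rho\le0.23$ and $2\rho\ln\Delta\le0.2$, a crowded resource is left unrelieved with probability at most $e^{0.43}/\Delta$. For each such resource, add the set $T_j$ of Lemma~\ref{lem:repair}, which costs at most $\frac{21}{19}\mu\,b(S_j)$. The union $T'$ relieves all crowded resources. Each bid lies in at most $\Delta$ of the sets $S_j$, so $\sum_jb(S_j)\le\Delta\,b(S)$. Hence
\begin{align*}
\mathbb E[b(T')]&\le\mu\,b(S)\ln\Delta+\frac{e^{0.43}}{\Delta}\cdot\frac{21}{19}\,\mu\Delta\,b(S)\\
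&\le(\ln\Delta+2)\,\mu\,b(S).
\end{align*}
Apply \eqref{eq:drop} to an outcome that costs at most the expectation.

(b) Here $\rho=\theta^4$. Draw $T$ with $\lambda=\theta$. It relieves each crowded resource with probability at least $1-e^{-y}$, where $y=\theta-\theta^2-2\theta^5$. As $\theta(1-2\theta)\le y\le\theta$,
\[
1-e^{-y}\ge\frac{y}{1+y}\ge\frac{\theta(1-2\theta)}{1+\theta}\ge\theta(1-3\theta).
\]
Form a set cover instance whose elements are the crowded resources. Each $U\subseteq S$ contributes the set of crowded resources that it relieves, at cost $b(U)$. By the last display,
\[
x_U=\frac{\Pr[T=U]}{\theta(1-3\theta)}
\]
is a fractional cover. Since $\mathbb E[b(T)]=\theta\mu\,b(S)$, its cost is $\mu\,b(S)/(1-3\theta)$. Some cover costs at most $\gamma_m$ times as much. Apply \eqref{eq:drop} to the union of the sets $U$ in that cover.
\end{proof}

\subsection{The Deterministic Truthful VM Auction}\label{sec:pay}

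User $w$ pays the loss that her presence causes the others within the range:
\begin{equation}\label{eq:pay}
p_w=H_w-\sum_{w'\ne w}b_{w'}(z^*_{w'}).
\end{equation}
The term $H_w$ ignores all bids of $w$ at once. Alg.~\ref{alg:auction} gives the whole mechanism.

\begin{algorithm}[t]
\caption{The Deterministic Auction Mechanism}\label{alg:auction}
Run Alg.~\ref{alg:dp} with parameter $\eta$ and a fixed rule for ties\;
For each user $w$, accept a highest-priced bid $i\in\mathcal B_w$ with $a_i\le z^*_w$, if there is one\;
Charge each user $w$ the amount $p_w$ in \eqref{eq:pay}\;
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\eta$ and arbitrary bids, Alg.~\ref{alg:auction} is deterministic, feasible, truthful and individually rational, and its payments are nonnegative. Let $\epsilon\in(0,1)$ be rational.

(a) With $\eta=\epsilon/(40m)$, it computes the allocation and all payments with
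\[
O\bigl(mN\log^2N\,(2000m^3/\epsilon)^{2m}\bigr)
\]
arithmetic operations. Its welfare is at least $(1-\epsilon)\OPT$ whenever $\delta\le\epsilon/(2+\ln\Delta)$.

(b) Fix $m$ and $\kappa>\gamma_m$. For a suitable $\eta$ depending only on $\epsilon,m,\kappa$, it is an MIR $\kappa$-scheme that uses $O_{m,\kappa}(N\log^2N/\epsilon^{2m})$ arithmetic operations.
\end{theorem}

\begin{proof}
Feasibility follows from Lemma~\ref{lem:range}. Since $z^*\in\R_\eta$, \eqref{eq:H} gives $p_w\ge0$.

Fix a user $w$ and the reports of the others. Neither $\R_\eta$ nor $H_w$ depends on her report. If her report leads to quotas $z$, she receives at most $z_w$. Her utility is then at most
\begin{equation}\label{eq:util}
v_w(z_w)+\sum_{w'\ne w}b_{w'}(z_{w'})-H_w .
\end{equation}
If she reports truthfully, her utility equals \eqref{eq:util}, and Alg.~\ref{alg:dp} maximizes \eqref{eq:util} over $\R_\eta$. So the mechanism is truthful. The maximum is nonnegative by \eqref{eq:H}, because $v_w\ge0$.

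By Theorem~\ref{thm:dp}, the welfare is at least $\OPT_\eta$. Lines 2 and 3 add only $O(mN)$ operations. Let $S$ be an optimal solution of \eqref{eq:ilp}.

For (a), put $\mu=\epsilon/(2+\ln\Delta)$. We have $2+\ln\Delta\le2\sqrt\Delta\le2\sqrt m$, and so $\eta\le\mu/(10(2+\ln\Delta))$. Theorem~\ref{thm:slack}(a) gives $\OPT_\eta\ge(1-\epsilon)\OPT$.

For (b), fix a rational $\theta\in(0,\frac13)$ with $\gamma_m/(1-3\theta)\le\kappa$. Put $\eta=\theta^4\epsilon/\lceil\kappa\rceil$ and $\mu=\epsilon/\kappa<1$, and apply Theorem~\ref{thm:slack}(b). Both time bounds follow from Theorem~\ref{thm:dp}.
\end{proof}

The proof uses the size bound only for the bids in one optimal solution. The other bids may be arbitrarily large.

\section{Performance Comparison}\label{sec:eval}

Our comparison is analytical; we report no experiments. Table~\ref{tab:compare} lists $(1-\epsilon)$-optimal mechanisms that respect the capacities and allow several bids per user.

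\begin{table*}[t]
\caption{Mechanisms with $(1-\epsilon)$-optimal welfare}\label{tab:compare}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Mechanism & Truthfulness and welfare & Permitted $\delta$ & Time for fixed $m$\\ \hline
Lavi and Swamy \cite{LS} & in expectation & order $\epsilon^2/\log m$ & polynomial, also in $m$\\ \hline
PTAS of Krysta \emph{et al.}~\cite{KTV} & deterministic & unrestricted & exponent of $N$ grows with $1/\epsilon$\\ \hline
Zhang \emph{et al.}~\cite{ZWLL} & in expectation & $\epsilon/(2m(1+2\epsilon))$ & $O(N^{8m+1}/\epsilon^{2m})$ expected, for the allocation\\ \hline
Theorem~\ref{thm:main}(a) & deterministic & $\epsilon/(2+\ln\Delta)$ & $O(N\log^2N/\epsilon^{2m})$, including payments\\ \hline
Theorem~\ref{thm:main}(b) & deterministic & $\epsilon/\kappa$, any fixed $\kappa>\gamma_m$ & $O(N\log^2N/\epsilon^{2m})$, including payments\\ \hline
\end{tabular}
\end{table*}

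The default setting in \cite{ZWLL} is $K=3$, $D=8$ and $\epsilon=0.05$. There, \eqref{eq:old} requires $\delta\le1/1056$, while $\delta\le1/104$ satisfies \eqref{eq:new}. If each bid uses one data center, $\delta\le1/62$ suffices for every $D$. At $m=24$, however, neither the time bound of \cite{ZWLL} nor ours is of practical size.

For $m=2$, the threshold is exact even among algorithms that ignore incentives. A truthful $\kappa$-scheme exists for every $\kappa>1$, and no $\kappa$-scheme exists for $\kappa<1$ unless $\mathrm P=\mathrm{NP}$. For large $m$, Lemma~\ref{lem:gamma} and Theorem~\ref{thm:lower}(a) show that the coefficient $1$ of the logarithm in \eqref{eq:new} cannot be lowered, under the same hypothesis.

\section{Concluding Remarks}\label{sec:end}

For a fixed number of resources, set cover determines how small bids must be to permit a fully polynomial $(1-\epsilon)$-optimal MIR auction. A deterministic truthful mechanism works at every constant above this threshold, in time nearly linear in the number of bids. Two questions remain open. For arbitrary algorithms, we have located the threshold only between $\gamma_{\lfloor m/2\rfloor}$ and $\gamma_m$. Also, Theorem~\ref{thm:growing} leaves room for a truthful auction under \eqref{eq:new} with running time $f(m)\cdot\mathrm{poly}(N,1/\epsilon)$, in which the exponent of $1/\epsilon$ is independent of $m$.

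\appendices

\section{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}

\begin{proof}
Clearly $\gamma_m\ge1$. Suppose a fractional cover costs $\tau^*$. While $u\ge1$ elements are uncovered, averaging shows that some set covers new elements at a cost of at most $\tau^*/u$ each. Choosing such sets repeatedly costs at most $(1+\frac12+\dots+\frac1m)\tau^*$. Hence $\gamma_m\le1+\ln m$ and $\gamma_1=1$.

Now stop this process once $u\le\lfloor m/2\rfloor$. Each element covered so far has cost at most $2\tau^*/m$, for a total of at most $2\tau^*$. The remaining elements can be covered at cost at most $\gamma_{\lfloor m/2\rfloor}\tau^*$. Hence $\gamma_m\le\gamma_{\lfloor m/2\rfloor}+2$.

For two elements, let $\tau$ be the optimal cost of a cover. Let $s$ be the fractional weight on sets containing both elements, each of which costs at least $\tau$. If $s\ge1$, then $\tau^*\ge\tau$. Otherwise each of the two singletons carries weight at least $1-s$, and their cheapest copies together cost at least $\tau$. So $\tau^*\ge s\tau+(1-s)\tau$, and $\gamma_2=1$.

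For the lower bound, let $m$ be large and put
\[
k=\lceil\ln m\rceil,\qquad t=\lfloor(k-1)\ln(m/k^3)\rfloor\le k^2 .
\]
Take $k^5$ sets of unit cost, and put each element in each set independently with probability $1/k$. By the Chernoff bound, some element lies in fewer than $k^4-k^3$ sets with probability at most $me^{-k^2/2}=o(1)$. A fixed family of $t$ sets misses a given element with probability
\[
(1-1/k)^t\ge e^{-t/(k-1)}\ge k^3/m .
\]
So some family of $t$ sets is a cover with probability at most $k^{5k^2}e^{-k^3}=o(1)$. Fix an instance in which neither event occurs. Every cover has more than $t$ sets. The uniform weights $1/(k^4-k^3)$ form a fractional cover of cost $k^2/(k-1)$. Therefore
\[
\gamma_m\ge(1-1/k)^2\ln(m/k^3)\ge\ln m-3\ln k-2. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $r=\lfloor m/2\rfloor$ for (a) and $r=m$ for (b), so that $\kappa<\gamma_r$. A $\kappa$-scheme is also a $\kappa'$-scheme for $\kappa'>\kappa$, so we may assume that $\kappa$ is rational.

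Fix a set cover instance with at most $r$ elements and optimal cost $\tau$, and a fractional cover $x$ of cost $\tau^*$, such that $\tau>\kappa\tau^*$. After a small increase, all $\omega_A$ and $x_A$ are positive rationals and this inequality still holds. Fix an integer $C>\kappa$ such that every $Cx_A$ is an integer and
\[
\beta:=\frac{\kappa(\tau^*+\tau/C)}{\tau}<1 .
\]
All these objects are constants of the reduction.

We reduce from the NP-complete problem \textsc{Partition}: given positive rationals $s_1,\dots,s_n$ with sum $1$, decide whether some subset has sum $\frac12$. Put $L=Cn$ and $\epsilon=\kappa/L<1$. Then $1/\epsilon=O(n)$ and
\begin{equation}\label{eq:loss}
\epsilon\,(L\tau^*+n\tau)=\beta\tau<\tau .
\end{equation}
For each set $A$, create $Lx_A$ \emph{cover users} of type $A$. An element $e$ belongs to the types of
\[
n_e=L\sum_{A\ni e}x_A\ge L
\]
of them. Also create $n$ \emph{partition users}. We describe demands before normalization. Each demand will be at most $1$ and each capacity at least $L$, so $\delta\le1/L=\epsilon/\kappa$. We add unused resources if needed to reach exactly $m$.

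\smallskip
\emph{(a)} Each element $e$ gives two resources $e^+$ and $e^-$, both of capacity $n_e+\frac12$. A cover user of type $A$ has one bid, of price $\omega_A$, for one unit of both $e^+$ and $e^-$ for every $e\in A$. Partition user $t$ has two bids of price $\tau$. One asks for $s_t$ units of every resource $e^+$, and the other for $s_t$ units of every resource $e^-$.

If a partition exists, all users can be served, so $\OPT=V$, where $V=L\tau^*+n\tau$.

Conversely, consider a feasible solution of value greater than $V-\tau$. It serves every partition user. The rejected cover users have total price less than $\tau$, so their types miss some element $e$. The served cover users thus leave only $\frac12$ unit of each of $e^+$ and $e^-$. The choices of the partition users therefore form a partition.

By \eqref{eq:loss}, a $\kappa$-scheme returns a value greater than $V-\tau$ if and only if a partition exists. For a randomized scheme on a yes-instance, Markov's inequality shows that this happens with probability at least $1-\beta$. Stop the scheme after $2/(1-\beta)$ times its expected time bound. The success probability remains at least $(1-\beta)/2$, which puts \textsc{Partition} in RP.

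\smallskip
\emph{(b)} Each element $e$ is now one resource of capacity $n_e+\frac12$. A cover user of type $A$ asks for one unit of every $e\in A$. Partition user $t$ asks for $s_t$ units of every $e$. These demands and $\epsilon$ stay fixed, so the scheme uses one range $\R$ for all the prices below. A user is \emph{served} if her demand fits in her quota.

For a set $U$ of cover users, define prices $b^U$ as follows. Users in $U$ have price $0$, other cover users have price $2$, and partition user $t$ has price $s_t$. Run the scheme on $b^U$ for every $U$ with $|U|<\tau/\min_A\omega_A$. There are polynomially many such sets. Answer yes if, in some run, the numbers $s_t$ of the served partition users sum to $\frac12$. A yes answer is clearly correct.

Suppose that $\sum_{t\in I}s_t=\frac12$ for some $I\subseteq[n]$. For the analysis only, give cover users of type $A$ the price $\omega_A$, partition users in $I$ the price $\tau$, and the other partition users the price $0$. All users with positive prices can be served together. By \eqref{eq:loss}, the output $z\in\R$ on these prices loses less than $\tau$. So $z$ serves all of $I$, and the set $U$ of cover users that it does not serve has total price less than $\tau$. This set $U$ is among those we enumerate, and its types miss some element $e$.

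Let $g$ be the number of cover users outside $U$. Under $b^U$, the tuple $z$ has value at least $2g+\frac12$. Since the scheme is MIR, its output on $b^U$ has at least this value. Partition users contribute at most $1$ in total. So the output serves all $g$ cover users outside $U$, together with partition users of total size at least $\frac12$. These cover users leave only $\frac12$ unit of resource $e$. The total size is therefore exactly $\frac12$, and we answer yes.
\end{proof}

\section{Proof of Theorem~\ref{thm:growing}}\label{app:growing}

The discrepancy of a family of subsets of $[n]$ is the minimum, over colorings $\chi\in\{-1,1\}^n$, of $\max_A|\sum_{w\in A}\chi_w|$. We use the following result.

\begin{proposition}[Charikar, Newman and Nikolov \cite{CNN}]
There are constants $0<c\le1\le C$ such that, given at most $Cn$ subsets of $[n]$, it is NP-hard to distinguish discrepancy $0$ from discrepancy at least $c\sqrt n$.
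\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:growing}]
Create two resources $A^+,A^-$ of capacity $1$ for each set $A$, so that $m\le2Cn$. User $w\in[n]$ has one bid of price $1$ for each color $\chi_w\in\{-1,1\}$. This bid demands $(1\pm\chi_w)/n$ of $A^\pm$ if $w\in A$, and $1/n$ of both resources otherwise.

Put $\epsilon=c/(4\sqrt n)$ and $c_0=c/(8\sqrt{2C})$. Since $\delta\le2/n$, we have $\epsilon/\delta\ge c\sqrt n/8$. This is at least $c_0\sqrt m$, and for large $n$ it is also at least $2+\ln m$.

If the discrepancy is $0$, all users can be served. A $(1-\epsilon)$-optimal solution then rejects at most $\epsilon n=c\sqrt n/4$ users.

Conversely, suppose a feasible solution rejects $t$ users. Let $\chi(A)$ be the sum of the colors of the served users in $A$. The capacity constraints read $n-t\pm\chi(A)\le n$, so $|\chi(A)|\le t$. Coloring the rejected users arbitrarily shows that the discrepancy is at most $2t$. If the discrepancy is at least $c\sqrt n$, every feasible solution thus rejects at least $c\sqrt n/2$ users. The algorithm would distinguish the two cases.
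\end{proof}

In these instances the linear relaxation of \eqref{eq:ilp} has value $n$, by taking half of every bid. For families of discrepancy at least $c\sqrt n$, we have $\OPT\le(1-2\epsilon)n$. So under \eqref{eq:new}, the integer optimum need not be within a factor $1-\epsilon$ of this relaxation.

\section{Proof of Lemma~\ref{lem:range}}\label{app:range}

\begin{proof}
Labels are rounded upwards, so $\sum_wz_w\le z_{\rm root}\le\one$.

For the converse, put $y_w=0$ for dummy users and $z_w=r_0(y_w)\ge y_w$ for all leaves. For an internal node, write $y_u=z_{u'}+z_{u''}$. Let $Y_\ell$ be the sum of $y_u$ over the nodes of height $\ell$. We show by induction on $\ell$ that these vectors are defined and that
\begin{equation}\label{eq:ind}
Y_\ell\le\Bigl(1-\eta+3m\sum_{k<\ell}\frac1{Q_k}\Bigr)\one .
\end{equation}
For $\ell=0$ this is the hypothesis. If \eqref{eq:ind} holds at height $\ell$, then $Y_\ell\le\one$ by \eqref{eq:sum}. So every node of that height has $y_u\le\one$, and its label $z_u=r_\ell(y_u)$ is defined. Moreover $\sum_u\|y_u\|_1=\|Y_\ell\|_1\le m$, and there are at most $2^h$ such nodes. Summing \eqref{eq:round} over them gives
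\[
\sum_uz_u\le Y_\ell+\frac{2m+1}{Q_\ell}\,\one\le Y_\ell+\frac{3m}{Q_\ell}\,\one .
\]
For $\ell<h$ the left side is $Y_{\ell+1}$, which completes the induction. All requirements hold, so $(z_w)\in\R_\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

\begin{proof}
Fix labels $z',z''$ for the children of a node $u$, with $z'+z''\le\one$. They determine the label of $u$. The quotas below $u'$, the quotas below $u''$ and the quotas outside the subtree of $u$ can then be chosen independently of each other. Induction from the leaves shows that the first pass computes $F$. Induction from the root shows that the second pass computes $\bar F$. Hence $z^*$ is optimal over $\R_\eta$. Maximizing $\bar F_w$ over the quota of leaf $w$ gives \eqref{eq:H}.

Take a solution of value $\OPT_\eta$. Let $y_w$ be the demand of the bid that $w$ wins in it, or $0$ if she wins none. By Lemma~\ref{lem:range}, some tuple in $\R_\eta$ has $z_w\ge y_w$ for all $w$. Its value is at least $\OPT_\eta$.

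We store $z\in G_\ell$ in an array under the index $(\sigma(z),Q_\ell z/\sigma(z))$, whose second component is an integer vector. If $z'+z''\le\one$, the scale of $z'+z''$ is either $\max\{\sigma(z'),\sigma(z'')\}$ or twice that number. So each pair $(z',z'')$ takes $O(m)$ operations. The grids have size
\[
|G_\ell|\le(h+1)(Q_\ell+1)^m\le(h+1)(2Q)^m\,2^{\ell/4}.
\]
There are $2^{h-\ell}$ nodes of height $\ell$. Initialization and both passes therefore take
\[
O\Bigl(m\sum_{\ell=0}^h2^{h-\ell}|G_\ell|^2\Bigr)
=O\bigl(m\,2^h(h+1)^2(2Q)^{2m}\bigr)
\]
operations, because $\sum_\ell2^{-\ell/2}$ converges. Filling the leaf tables takes $O(mN|G_0|)$ operations. The stated bound follows from $2^h\le2N$ and $2Q\le50m^2/\eta$.

Every grid coordinate is a multiple of $2^{-h}/Q_h$, and every finite table entry is a sum of at most $W$ prices. So all numbers have polynomial length.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:sample} and~\ref{lem:repair}}\label{app:sample}

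\begin{proof}[Proof of Lemma~\ref{lem:sample}]
By concavity, $1-\rho^x\ge(1-\rho)x$ for $x\in[0,1]$. A crowded resource has $a_j(S)>1-\rho\mu\ge1-\rho$. Hence
\begin{align*}
\mathbb E\bigl[\rho^{a_j(T)/\mu}\bigr]
&=\prod_{i\in S}\bigl(1-\lambda\mu(1-\rho^{a_{ij}/\mu})\bigr)\\
&\le\exp\bigl(-\lambda(1-\rho)\,a_j(S)\bigr)\\
&\le\exp\bigl(-\lambda(1-2\rho)\bigr).
\end{align*}
If $T$ does not relieve $j$, then $a_j(T)/\mu<\rho$. In that case $\rho^{a_j(T)/\mu}>\rho^\rho\ge e^{-\sqrt\rho}$, since $\sqrt\rho\ln(1/\rho)\le2/e<1$. Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Sort $S_j$ by nondecreasing $b_i/a_{ij}$. Let $T_j$ be the shortest prefix with $a_j(T_j)\ge\eta$. It exists because $a_j(S_j)>1-\eta\ge\eta$. By minimality, $a_j(T_j)<\eta+\mu$. The price per unit of resource $j$ in a prefix is at most that in the whole list. Therefore
\[
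b(T_j)\le\frac{a_j(T_j)}{a_j(S_j)}\,b(S_j)\le\frac{\mu+\eta}{1-\eta}\,b(S_j). \qedhere
\]
\end{proof}

\end{document}
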